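# Inference without Sparsity in High-dimensional Linear Models: Selection-assisted Partial Regression and Smoothing under Random Signs

Claude

*Autonomous unpublished manuscript*

**Summary:** Fei, Zhu, Banerjee and Li (2019) proved that their SPARES estimator is asymptotically normal when the coefficient vector is sparse and its support is selected consistently. We remove both assumptions for coefficients with independent random signs. The magnitudes may form any vector of bounded Euclidean norm. The design is sub-Gaussian with an unknown, well-conditioned covariance, the errors are symmetric, and $p$ is at most polynomial in $n$. With a randomized LASSO-type selector and a covariate adjustment, SPARES is asymptotically normal at the root-$n$ rate, up to a factor of at most $\log^2 n$. Its variance contains an additional term due to the omitted signals. For $p=o(n^2/\log^{14}n)$ we estimate this variance and obtain intervals whose coverage, averaged over the signs, is asymptotically exact. Neither the coefficients nor the precision matrix need be sparse. The exponent 2 is sharp in the following sense: if $p/n^2\to\infty$ and $\log p=o(n)$, intervals valid over this class cannot keep root-$n$ length even in models with one signal and independent covariates.

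**Key words:** Confidence intervals; Dense coefficients; Multisample-splitting; Omitted variables; Random signs.

## 1. Introduction

We study inference for one coefficient $\beta_j$ in the model

$$Y=X\beta+\varepsilon, \tag{1}$$

where the $n\times p$ matrix $X$ has columns $X_k$ and independent rows $x_i$ with unknown covariance $\Sigma$. Least squares solves this problem when $p$ is small. When $p>n$, some variables must be omitted or shrunk, and their effects leak into the estimate of $\beta_j$.

One line of work controls the leak through selection. Selection-assisted Partial Regression and Smoothing (SPARES) selects variables on one part of the sample, runs least squares on the other, and averages over splits. Theorem 2 of Fei et al. (2019) gives its normal limit under sparsity and exact support recovery. Wang et al. (2020) instead assume negligible underfitting bias and a stability condition. Fei and Li (2021) use sure screening with partial orthogonality. Vazquez and Nan (2023) use a minimum signal strength, stability, and sparsity $s=o(\sqrt n/\log p)$.

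A second line corrects the bias directly (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). For unknown $\Sigma$, the normal limit of Bellec and Zhang (2022) requires $s\log p=o(n)$ and $\min(s,s_\Omega)\log p=o(\sqrt n)$, where $s_\Omega$ is the sparsity of row $j$ of $\Sigma^{-1}$. Bradic et al. (2022) and Xiong et al. (2026) allow dense $\beta$ but assume sparse dependence among the covariates. Lu (2026) studies optimal estimation with both dense, for $p$ proportional to $n$.

Some restriction is necessary. By Cai and Guo (2017), intervals valid for every $s$-sparse vector have length at least of order $s\log p/n$ when $s\le p^{\gamma}$, $\gamma<1/2$, and $s\lesssim n/\log p$. Nearly root-$n$ inference for every dense $\beta$ is therefore impossible once $p\ge n^{1+\epsilon}$. Mixed models avoid this obstacle by making the coefficients identically distributed (see Jiang et al., 2016). That assumption excludes any relation between effect sizes and correlations.

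We randomize only the signs, a device used for LASSO prediction and selection by Candès and Plan (2009). The support and magnitudes may be chosen adversarially with respect to $\Sigma$. All $p$ coefficients may be nonzero, and the selector may miss a fixed fraction of the signal energy, or all of it. For a well-conditioned sub-Gaussian design, symmetric errors and bounded $\|\beta\|_2$, we prove three results.

- The version of SPARES in Section 2 is asymptotically normal for any polynomial $p$.
- Its variance can be estimated when $p=o(n^2/\log^{14}n)$.
- Adaptation to root-$n$ length is impossible when $p/n^2\to\infty$ and $\log p=o(n)$.

We know of no earlier asymptotically exact interval of nearly root-$n$ length for $p\gg n$ that leaves both the magnitudes and the unknown precision matrix unstructured.

Section 2 defines the estimator and Section 3 gives its limit. Section 4 treats standard errors and the lower bound. Section 5 allows a consistently selected group of coefficients to have fixed signs. Proofs are in the Appendix.

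## 2. Proposed Method

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_G^2=v^{\rm T}Gv$, and $\circ$ for the entrywise product. Let $L=\log n$ and

$$\mu=\frac{L^2}{\sqrt n},\qquad \lambda=\frac{L^3}{\sqrt n},\qquad \nu=\frac{L^7}{\sqrt n},\qquad \tau=\frac{L^9}{\sqrt n}.$$

**Splits:** We use the resampling scheme of Fei et al. (2019). For $b=1,\dots,B$, draw $m=\lfloor n/2\rfloor$ observations with replacement, and let $I_{bi}$ count the draws of observation $i$. The $N=N_b\ge n/2$ undrawn observations form $D_2^b=(X^{(2)},Y^{(2)})$.

**Selection:** Let $\rho$ be the even convex function with $\rho(0)=0$ and

$$\rho'(t)=1+\sqrt{2t}-t\quad(0<t\le 1/2),\qquad \rho'(t)=3/2\quad(t>1/2).$$

Put $Z=(X^{(2)}/\sqrt N,\ \mathbf I_N)$, and let $\widehat\theta^b\in\mathbb R^{p+N}$ be the minimizer of least norm of

$$\tfrac12\|Y^{(2)}/\sqrt N-Zt\|^2+\lambda^2\sum_l\rho(t_l/\lambda). \tag{2}$$

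This is a LASSO with a smooth thresholding rule. The extra columns absorb large errors, as in She and Owen (2011). With independent $g^b\sim N(0,\mathbf I_p)$, select

$$S^b=\{k\le p:\ |\widehat\theta^b_k+\nu g^b_k|>\tau\}.$$

Adding noise to a selector is an idea from selective inference (Tian and Taylor, 2018).

**Partial regression:** Let $\widehat\Sigma^b=m^{-1}\sum_iI_{bi}x_ix_i^{\rm T}$. For $M\ni j$, let $u^b(M)$ be $(\widehat\Sigma^b_M)^{-1}e_j$, padded with zeros, and put

$$c_i^b(M)=I_{bi}x_i^{\rm T}u^b(M)/m,\qquad w^b(M)=\widehat\Sigma^bu^b(M)-e_j .$$

The least squares coefficient of $X_j$ in model $M$ is $c^b(M)^{\rm T}Y$. The vector $w^b(M)$ vanishes on $M$ and measures the leak from each omitted variable.

Let ${\rm FS}_t(M)$ be the set obtained from $M$ by repeatedly adding the variable with the largest $|w_k^b|$ until $\|w^b\|_\infty\le t$. Define

$$T^b={\rm FS}_\mu(\{j\}),\qquad M^b={\rm FS}_{n^{-1/4}}(T^b\cup S^b).$$

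This adjustment is a form of double selection (Belloni et al., 2014). The set $T^b$ does not depend on $Y$.

**Smoothing:** The estimator is

$$\widehat\beta_j=\widehat c^{\,\rm T}Y,\qquad \widehat c=\frac1B\sum_{b=1}^Bc^b(M^b). \tag{3}$$

We also write

$$\bar c=\frac1B\sum_bc^b(T^b),\qquad \widehat w=X^{\rm T}\widehat c-e_j,\qquad \bar w=X^{\rm T}\bar c-e_j.$$

If a singular matrix is encountered, the output may be defined arbitrarily.

## 3. Theoretical Results

The model and the index $j$ may change with $n$, provided the constants below stay fixed.

(C1). Design and Errors: The $x_i$ are i.i.d., centered and sub-Gaussian, and the eigenvalues of $\Sigma$ lie in $[c_{\min},c_{\max}]\subset(0,\infty)$. The errors are i.i.d., symmetric and independent of $X$. Their variance $\sigma^2$ is bounded away from zero and their third absolute moment is bounded.

(C2). Coefficients: $\beta_k=\xi_ka_k$, where $a\in[0,\infty)^p$ is deterministic with $\|a\|\le C$. The $\xi_k$ are independent fair signs, independent of $(X,\varepsilon)$.

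(C3). Dimensions: $p\le n^C$ and $n\le B\le n^2$.

REMARK 1: Condition (C1) is assumption (A1) of Fei et al. (2019) with symmetry added. Condition (C2) replaces their sparsity assumption (A2) and their selection consistency assumption (B3). All probabilities include the randomness of $\xi$.

Let $a^{\rm w}_k=a_k1\{a_k\le2\tau\}$ denote the weak magnitudes.

THEOREM 1: *Under (C1)–(C3),*

$$\frac{\sqrt n(\widehat\beta_j-\beta_j)}{\sigma_j}\to N(0,1),\qquad \sigma_j^2=n\sigma^2\|\widehat c\|^2+\sigma_{j,\rm om}^2,\qquad \sigma_{j,\rm om}^2=n\sum_{k}\widehat w_k^2\beta_k^2 .$$

*Moreover:*

*(a) $1/\Sigma_{jj}-o_p(1)\le n\|\widehat c\|^2\le(\Sigma^{-1})_{jj}+o_p(1)$.*

*(b) $\sigma^2_{j,\rm om}=O_p(L^4)$, and also $\sigma^2_{j,\rm om}=O_p(\|a^{\rm w}\|^2+n\|a^{\rm w}\|_\infty^2)$.*

*(c) If $\beta$ has $O(n^{c_1})$ nonzero entries for some $c_1<1$, then $\sigma^2_{j,\rm om}=o_p(1)$.*

The rate is thus exactly root-$n$ whenever the weak coefficients are $O(n^{-1/2})$, however many there are. For sparse vectors, the variance is asymptotically at most the semiparametric bound $\sigma^2(\Sigma^{-1})_{jj}$.

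The formula for $\sigma_j^2$ is the usual random-effects variance for weights fixed in advance. The difficulty is that $\widehat c$ depends on the signs through the selected sets. Splitting does not remove this dependence, because both parts of the sample share $\beta$. We show that the changes in (2) caused by individual sign flips form a matrix of small operator norm. Smoothing then makes the omitted-variable bias asymptotically linear in the signs, although each least squares fit is discontinuous in the data.

## 4. Inference by SPARES

### 4.1 *Estimator of Standard Errors*

Fei et al. (2019) use the delta method of Efron (2014). We use a different estimator, because $\sigma_{j,\rm om}^2$ involves coefficients too small to estimate individually.

Set aside $n_0=\lceil n/L\rceil$ further observations $(X^\circ,Y^\circ)$ with the same $\beta$. They are a vanishing fraction of the data. Among symmetric $n_0\times n_0$ matrices with every diagonal entry equal to $\|\bar c\|^2/n_0$, let $\widehat A$ minimize the convex function

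$$\delta(A)=\|X^{\circ\rm T}AX^\circ-{\rm diag}(\bar w\circ\bar w)\|_{\max}+\max_k\|AX_k^\circ\|+\|A\|_F . \tag{4}$$

Break ties by the Frobenius norm. Using the pilot $\widehat\theta^1$ of the first split, define

$$\widehat{\rm se}_j^{\,2}=\Big\{Y^{\circ\rm T}\widehat AY^\circ+\sum_{k\le p}(\widehat w_k^2-\bar w_k^2)(\widehat\theta_k^1)^2\Big\}_+ .$$

Program (4) combines quadratic estimation of variances (Rao, 1970) with an idea of Javanmard and Montanari (2014): the unknown $\Sigma^{-1}$ is needed only to show that a good solution exists.

THEOREM 2: *Under (C1)–(C3), if $p=o(n^2/L^{14})$, then $n\,\widehat{\rm se}_j^{\,2}-\sigma_j^2=o_p(1)$ and $(\widehat\beta_j-\beta_j)/\widehat{\rm se}_j\to N(0,1)$.*

### 4.2 *Confidence Intervals and Their Limits*

Under the conditions of Theorem 2, the interval $\widehat\beta_j\pm\Phi^{-1}(1-\alpha/2)\widehat{\rm se}_j$ has coverage tending to $1-\alpha$. The corresponding p-value for $\beta_j=0$ is $2\{1-\Phi(|\widehat\beta_j|/\widehat{\rm se}_j)\}$.

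Negating $\beta$, all errors and all $g^b$ preserves the coverage event. The guarantee therefore also holds with the sign of $\beta_j$ fixed.

The interval is valid over the whole class and has root-$n$ length in sparse models. This combination is impossible beyond $p=n^2$. Let $\mathcal C$ consist of the models with Gaussian design and errors, with $\sigma^2$ and the eigenvalues of $\Sigma$ in $[1/2,2]$, and satisfying (C2) with $\|a\|\le1$.

THEOREM 3: *Let $p/n^2\to\infty$, $\log p=o(n)$ and $\alpha<1/2$. Suppose an interval for $\beta_1$ has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal C$. For all large $n$ there is a model in $\mathcal C$, with $\Sigma=\mathbf I_p$ and at most one nonzero coefficient, under which its length is at least*

$$c_\alpha\sqrt{\log(p/n^2)/n}$$

*with probability at least $(1-2\alpha)/2$. Here $c_\alpha>0$ depends only on $\alpha$.*

## 5. Extension to a Core with Fixed Signs

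Random signs are unnecessary for variables that can be selected consistently. Given any selector $\mathcal S$, leave the variables in $\mathcal S(D_2^b)$ unpenalized in (2), exclude them from $S^b$, and use $T^b={\rm FS}_\mu(\mathcal S(D_2^b)\cup\{j\})$.

THEOREM 4: *Assume (C1) and (C3). Let $K$ be deterministic with $|K|\le n/L^4$. Let $\beta_K$ be any deterministic vector, and let $\beta_{K^c}$ satisfy (C2). If $\sum_bP\{\mathcal S(D_2^b)\ne K\}\to0$, then Theorem 1 holds for the modified estimator, with $a$ denoting the magnitudes outside $K$.*

The sparse, consistently selected models of Fei et al. (2019) correspond to $\beta_{K^c}=0$. Theorem 1 is the case $K=\emptyset$.

## 6. Conclusion

Under random signs, splitting and smoothing can give exact asymptotic inference even when the omitted signals are not negligible. Their effect is asymptotically Gaussian, and its variance is estimable for $p$ nearly as large as $n^2$.

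The results have limits. Coverage averages over the nuisance signs. The selector is the randomized one of Section 2, and we make no claim for the cross-validated LASSO. The adjustment can raise the variance above the oracle value of Fei et al. (2019). Theorem 2 is proved only without a fixed core. Finally, the logarithmic powers were chosen to simplify the proofs and are not practical tuning advice; we report no numerical experiments.

## Appendix

### A. *Preliminaries*

Throughout, $n$ is large and $C$ depends only on the constants in the assumptions. A probability is *negligible* if it is $O(n^{-t})$ for every $t$. Put

$$d=\lfloor n/L^3\rfloor,\qquad \phi_-=\tfrac12\min(1,c_{\min}),\qquad \phi_+=2\max(1,c_{\max}).$$

Call a positive semidefinite matrix *$d$-regular* if its principal submatrices of order at most $d$ have eigenvalues in $[\phi_-,\phi_+]$.

Let $\|v\|_{(d)}$ be the largest Euclidean norm of at most $d$ coordinates of $v$. If $G$ is $d$-regular, $u$ is $d$-sparse and $\pi_l\ge0$, then

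$$\|Gu\|_{(d)}\le\phi_+\|u\|,\qquad \sum_lv_l^2\pi_l\le\|v\|_{(d)}^2\Big(\max_l\pi_l+\frac1d\sum_l\pi_l\Big). \tag{5}$$

The first bound is Cauchy–Schwarz. For the second, separate the $d$ largest entries of $v$; every other entry has $v_l^2\le\|v\|_{(d)}^2/d$.

Write $G^b=Z^{\rm T}Z$ for split $b$, and $\bar I_i=B^{-1}\sum_bI_{bi}$.

LEMMA 1: *The following event $\mathcal E_0$ has probability tending to one:*

*(i) $\max I_{bi}\le L$, $\max\bar I_i\le(1+1/L)m/n$, and $\max|x_{ik}|\le C\sqrt L$;*

*(ii) $\|\widehat\Sigma^b_M-\Sigma_M\|\le CL^{-1/2}$ for all $b$ and all $|M|\le2d$;*

*(iii) all $\widehat\Sigma^b$ and $G^b$ are $2d$-regular.*

*Proof.* We have $P(I_{bi}>L)\le1/\lfloor L\rfloor!$, and $B\bar I_i$ is binomial with mean at least $n/3$. Chernoff's bound, sub-Gaussian tails and union bounds give (i).

Condition on splits satisfying (i). For a unit vector $v$, Bernstein's inequality gives

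$$|v^{\rm T}(\widehat\Sigma^b-\Sigma)v|\le C(\sqrt{tL/n}+tL/n)$$

with probability at least $1-2e^{-t}$. Take $t=CdL$ and a $1/4$-net of the unit sphere on each support. This proves (ii), and the same bound for $X^{(2)\rm T}X^{(2)}/N$.

For unit vectors $v,v'$, the variable $v'^{\rm T}X^{(2)}v$ is sub-Gaussian with a bounded constant. By the same net argument, every block of $X^{(2)}/\sqrt N$ with at most $2d$ rows and columns has norm at most $C\sqrt{dL/n}=o(1)$. This gives (iii). ∎

Let $\mathcal F$ be generated by $X$, the splits and the $|\varepsilon_i|$. The event $\mathcal E=\mathcal E_0\cap\{\|\varepsilon\|^2\le2\sigma^2n\}$ belongs to $\mathcal F$ and has probability tending to one. Given $\mathcal F$, the coefficient and error signs are independent and fair; zeros receive auxiliary fair signs.

For $\omega$ uniform on $\{\pm1\}^D$, let $\omega^i$ be $\omega$ with coordinate $i$ flipped, and put $\Gamma f=\sum_i\{f(\omega^i)-f(\omega)\}^2$. We use

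$${\rm Var}f\le\tfrac14E\,\Gamma f,\qquad {\rm Ent}(e^{f})\le\tfrac18E(e^f\,\Gamma f). \tag{6}$$

The first is the Efron–Stein inequality. The second follows from ${\rm Ent}(f^2)\le\frac12E\,\Gamma f$ (Boucheron et al., 2013, Theorem 5.1) and $(e^{x/2}-e^{y/2})^2\le(x-y)^2(e^x+e^y)/8$.

### B. *Stability of the Selector*

Fix a split and put $\theta=(\beta,\varepsilon^{(2)}/\sqrt N)$. Objective (2) equals

$$\tfrac12\|t-\theta\|_G^2+\lambda^2\sum_l\rho(t_l/\lambda).$$

Denote its minimizer of least norm by $t(\theta)$, and let $h(\theta)=t(\theta)-\theta$. The map $h$ is odd. Let $\theta^i$ be $\theta$ with coordinate $i$ negated.

LEMMA 2: *Let $G$ be $d$-regular and $\|\theta\|^2\le d\lambda^2$. Suppose $t(\cdot)$ has at most $d/3$ nonzero entries everywhere on each segment $[\theta,\theta^i]$. Then the matrix with columns $h(\theta^i)-h(\theta)$ has operator norm at most $\kappa\lambda$, where $\kappa$ depends only on $\phi_\pm$.*

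*Proof.* The vector $\chi=-Gh$ is a subgradient of the penalty at $t$, so $\|\chi\|_\infty\le3\lambda/2$. With $z=t+\chi$, the definition of $\rho$ gives $t_l=\eta(z_l)$, where

$$\eta(0)=0,\qquad\eta'(z)=\min\{1,(|z|/\lambda-1)_+\}.$$

Thus $\eta'$ is $1/\lambda$-Lipschitz and vanishes exactly where $\eta$ does.

*Step 1: subdividing the segments.* Take two points on segment $i$ whose $i$th coordinates differ by $x>0$, and let $\Delta$ denote increments between them. The vector $\Delta h=\Delta t-xe_i$ is $d$-sparse, and convexity gives $\Delta t_l\Delta\chi_l\ge0$ for every $l$. Hence

$$\|\Delta h\|_G^2=-\Delta h^{\rm T}\Delta\chi\le-\Delta h_i\Delta\chi_i\le x\Delta\chi_i .$$

Since also $(\Delta\chi_i)^2\le\phi_+\|\Delta h\|_G^2$, we get

$$0\le\Delta\chi_i\le\phi_+x,\qquad\|\Delta h\|\le\Delta\chi_i/\phi_-.$$

So $\chi_i$ is continuous and monotone along the segment, with total variation $\ell_i\le\min(3\lambda,2\phi_+|\theta_i|)$. In particular $\sum_i\ell_i^2\le Cd\lambda^2$.

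Cut each segment into $R$ steps with equal increments of $\chi_i$, where $R$ will be a constant. Let column $i$ of $H^r$ be the change in $h$ over the first $r$ steps of segment $i$. Put $W^r=(\mathbf I-G)H^r$. For $l\ne i$, the entry $W^r_{li}$ is the corresponding change in $z_l$. Define

$$\mathcal N_r=\sup_{\|v\|_{(d)}\le1}\|v^{\rm T}H^r\|.$$

By (5), with constants not depending on $R$,

$$\|W^r_{l\cdot}\|\le C\mathcal N_r,\qquad\|W^r_{\cdot i}-W^{r-1}_{\cdot i}\|_{(d)}\le C\ell_i/R,\qquad\|W^r_{\cdot i}\|_{(d)}\le C\ell_i. \tag{7}$$

*Step 2: linearizing at $\theta$.* Let $\Lambda={\rm diag}\{\eta'(z_l)\}$, evaluated at $\theta$. For $\|v\|_{(d)}\le1$, consider the equation

$$(\mathbf I-\Lambda+G\Lambda)\psi=v.$$

Multiplying by the $d$-sparse vector $\Lambda\psi$ gives $\|\Lambda\psi\|\le\|v\|_{(d)}/\phi_-$. Since $\psi=v+(\mathbf I-G)\Lambda\psi$, the matrix is invertible and $\|\psi\|_{(d)}\le C$.

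For step $r$ of segment $i$, put $q^i=(\mathbf I-\Lambda)\Delta h-\Lambda\Delta\chi$. Then $v^{\rm T}\Delta h=\psi^{\rm T}q^i$ and $|q^i_i|\le C\ell_i/R$. For $l\neq i$ we have $q_l^i=\Delta t_l-\Lambda_{ll}\Delta z_l$, so

$$|q_l^i|\le\lambda^{-1}(|W_{li}^{r-1}|+|W^r_{li}|)\,|W^r_{li}-W^{r-1}_{li}|.$$

These entries vanish outside the union $J_i$ of the supports of $t$ at $\theta$ and at the two ends of the step. Note that $|J_i|\le d$.

*Step 3: summing over segments.* Let $\pi_l=\sum_{i:\,l\in J_i}\{(W_{li}^{r-1})^2+(W_{li}^r)^2\}$. By (7),

$$\max_l\pi_l\le C(\mathcal N_{r-1}^2+\mathcal N_r^2),\qquad\sum_l\pi_l\le Cd\lambda^2.$$

Cauchy–Schwarz, (7) and $\ell_i\le3\lambda$, followed by (5), give

$$\sum_i(\psi^{\rm T}q^i)^2\le\frac C{R^2}\sum_l\psi_l^2(\ell_l^2+\pi_l)\le\frac C{R^2}(\lambda^2+\mathcal N_{r-1}^2+\mathcal N_r^2).$$

Therefore $\mathcal N_r\le\mathcal N_{r-1}+(C_0/R)(\lambda+\mathcal N_{r-1}+\mathcal N_r)$, where $C_0$ depends only on $\phi_\pm$. Taking $R=\lceil2C_0\rceil$ yields $\mathcal N_r\le3\mathcal N_{r-1}+\lambda$. As $\mathcal N_0=0$, we conclude that $\|H^R\|\le\mathcal N_R\le3^R\lambda$. ∎

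Given $\mathcal F$, regard $h$ as a function of the sign vector $\omega\in\{\pm1\}^D$ of $\theta$, where $D=p+N$.

LEMMA 3: *On $\mathcal E$, outside a set of $\omega$ of negligible probability, $t(\theta)$ is $d/3$-sparse, the conclusion of Lemma 2 holds, and $\|h\|_\infty\le L\lambda$.*

*Proof.* On $\mathcal E$ we have $\|\theta\|^2\le C\le d\lambda^2$. The set $J=\{l:|\theta_l|>\mu\}$ has size at most $Cn/L^4=o(d)$. Write $\theta=\theta'+\theta''$, with the two parts supported on $J$ and $J^c$.

By (5), $\sum_iG_{li}^2\theta_i''^2\le C\mu^2$ for every $l$. Hoeffding's inequality shows that $\mathcal G_0=\{\|G\theta''\|_\infty\le\lambda/4\}$ fails with probability at most $e^{-cL^2}$, for some $c>0$. On $\mathcal G_0$, keeping $J$ fixed, we have $\|G\theta''\|_\infty\le\lambda/4+2\phi_+\mu\le\lambda/2$ throughout every segment.

At any point of a segment we apply the cone argument of Bickel et al. (2009). Put $y=t-\theta'$. Comparing the objective at $t$ and at $\theta'$ gives

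$$\|y\|_G^2+\lambda\|y_{J^c}\|_1\le4\lambda\|y_J\|_1.$$

Split $J^c$ into blocks of size $d-|J|$ in decreasing order of $|y_l|$. This gives

$$\|y\|_G\ge\sqrt{\phi_-}\|y_J\|-\sqrt{\phi_+/(d-|J|)}\,\|y_{J^c}\|_1\ge\tfrac12\sqrt{\phi_-}\|y_J\|.$$

Hence $\|y\|_G^2\le C\lambda^2|J|$, and so $\|Gy\|_{(d)}^2\le C\lambda^2|J|$. On the support of $t$ we have $|\chi_l|\ge\lambda$, hence $|(Gy)_l|\ge\lambda/2$. The support therefore has size at most $C|J|\le d/3$, and Lemma 2 applies on $\mathcal G_0$.

For the last claim, let $f$ be $h_l/(\kappa\lambda)$ truncated to $[-r,r]$, with $r=L^{2/3}$. Since $f$ is odd, $Ef=0$ and $Ee^{xf}\ge1$. We have $\Gamma f\le1$ on $\mathcal G_0$, and $\Gamma f\le4r^2D$ everywhere. For $0\le x\le2r$, (6) gives

$${\rm Ent}(e^{xf})\le\frac{x^2}8\big(Ee^{xf}+4r^2De^{2r^2-cL^2}\big)\le\frac{x^2}4Ee^{xf}.$$

Integrating the derivative of $x^{-1}\log Ee^{xf}$ yields $Ee^{xf}\le e^{x^2/4}$ on this range. Thus $P(|f|\ge r)\le2e^{-r^2}$. A union bound over $l$ and $\kappa r\le L$ complete the proof. ∎

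### C. *Smoothing Makes the Bias Linear*

LEMMA 4: *Let $\omega$ be uniform on $\{\pm1\}^D$, with first $p$ coordinates $\xi$. Let $\zeta:\{\pm1\}^D\to\mathbb R^p$ be even. Suppose the matrix with columns $\zeta(\omega^i)-\zeta(\omega)$ has norm at most $\epsilon$ outside a set of probability $\pi$. For measurable $V:\mathbb R^p\to\mathbb R^p$ with $\|V\|\le1$, put*

$$V_0(x)=EV(x+g),\quad g\sim N(0,\mathbf I_p),\qquad V_*=EV_0(\zeta(\omega)).$$

*Then for every positive integer $R$ with $R\epsilon^2\le1/2$,*

$$E\|V_0(\zeta)-V_*\|^2+E\big[\xi^{\rm T}\{V_0(\zeta)-V_*\}\big]^2\le C(R\epsilon^2+D2^{-R}+D^2\pi).$$

*Proof.* Let $\Delta$ have columns $\Delta_i$ and norm at most $\epsilon$, and let $g'\sim N(0,\mathbf I_p/R)$. For bounded $f$ we claim

$$\sum_i\{Ef(\Delta_i+g')-Ef(g')\}^2\le2R\epsilon^2Ef(g')^2. \tag{8}$$

The $i$th difference equals $E\{(\mathcal L_i-1)f(g')\}$, where $\mathcal L_i=\exp(R\Delta_i^{\rm T}g'-R\|\Delta_i\|^2/2)$. The Gram matrix of the variables $\mathcal L_i-1$ is $\sum_{k\ge1}(R\Delta^{\rm T}\Delta)^{\circ k}/k!$. The operator norm is submultiplicative for entrywise products, so this matrix has norm at most $e^{R\epsilon^2}-1\le2R\epsilon^2$. This proves (8).

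Write $g$ as a sum of $R$ independent copies of $g'$, with partial sums $\mathbf s_r$ and $\mathbf s_0=0$. Define

$$U_r(x)=EV(x+g-\mathbf s_r)-V_*,\qquad F_r=\xi^{\rm T}U_r(\zeta(\omega)+\mathbf s_r),\qquad\Psi_r=EF_r^2.$$

Then $\|U_r\|\le2$ and $U_r(x)=EU_{r+1}(x+g')$. Applying (6) and (8) to each coordinate of $U_0(\zeta)$, which has mean zero, gives

$$E\|U_0(\zeta)\|^2\le2R\epsilon^2+4D\pi. \tag{9}$$

For fixed $\mathbf s_r$, the function $F_r$ is odd in $\omega$, so it has mean zero. Its change under flip $i$ is

$$\xi^{\rm T}\{U_r(\zeta(\omega^i)+\mathbf s_r)-U_r(\zeta(\omega)+\mathbf s_r)\}-2\cdot1\{i\le p\}\,\xi_iU_{r,i}(\zeta(\omega^i)+\mathbf s_r).$$

By (8), the expected sum of squares of the first terms is at most $2R\epsilon^2\Psi_{r+1}+16D^2\pi$. Since $\omega^i$ and $\omega$ have the same law, the corresponding sum for the second terms is $4E\|U_r(\zeta+\mathbf s_r)\|^2$. Hence (6) gives

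$$\Psi_r\le2E\|U_r(\zeta+\mathbf s_r)\|^2+R\epsilon^2\Psi_{r+1}+8D^2\pi.$$

Iterating down from $\Psi_R\le4D$ yields $\Psi_1\le16+16D^2\pi+8D2^{-R}$. The case $r=0$, together with (9), proves the lemma. ∎

### D. *Proofs of Theorems 1 and 4*

*Step 1: the selected sets.* By Lemma 3 and Gaussian tails, with probability tending to one, $|h^b_k|+\nu|g_k^b|\le\tau/2$ for all $b$ and all $k\le p$. We may therefore replace $S^b$ throughout by

$$\{k:a_k>2\tau\}\cup\{k\in S^b:a_k\ge\tau/2\}. \tag{10}$$

This set always has at most $C/\tau^2$ elements.

*Step 2: deterministic bounds on $\mathcal E_0$.* Suppress $b$, and put $v(M)=u_j(M)=\|u(M)\|_{\widehat\Sigma}^2$. For $M\subset M'$,

$$\|u(M')-u(M)\|^2_{\widehat\Sigma}=v(M')-v(M).$$

For $k\notin M$ we have $w_k(M)=[\widehat\Sigma\{u(M)-u(M\cup k)\}]_k$. Adding $k$ therefore raises $v$ by at least $w_k(M)^2/\phi_+$. Since $v\le1/\phi_-$ on sets of size at most $d$, the procedure ${\rm FS}_t$ takes at most $C/t^2$ steps in that range. Consequently

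$$|T|\le Cn/L^4,\qquad|M^b\setminus T|\le C/\tau^2+C\sqrt n\le C/\tau^2,$$

and the size $d$ is never reached.

Let $\gamma=u(M^b)-u(T)$. Since $w(T)$ vanishes on $T$,

$$\|\gamma\|^2_{\widehat\Sigma}=-\gamma^{\rm T}w(T)\le\|\gamma\|\,\mu|M^b\setminus T|^{1/2}.$$

With (5), this gives

$$\|\gamma\|+\|\gamma\|_{\widehat\Sigma}+\|w(M^b)-w(T)\|_{(d)}\le C\mu|M^b\setminus T|^{1/2}\le C\mu/\tau=CL^{-7}. \tag{11}$$

The vector $V^b=a\circ w(M^b)$ vanishes wherever $a_k>2\tau$. By (5), (11) and the two stopping rules,

$$\|V^b\|\le\mu\|a\|+C(\mu/\tau)(\tau^2+1/d)^{1/2}\le C\mu,\qquad\|V^b\|_\infty\le2\tau n^{-1/4}. \tag{12}$$

*Step 3: the weights.* For any vectors $u^b$, Cauchy–Schwarz over $b$ gives

$$\sum_i\Big(\frac1{Bm}\sum_bI_{bi}x_i^{\rm T}u^b\Big)^2\le\frac{\max_i\bar I_i}m\max_b\|u^b\|^2_{\widehat\Sigma^b}.$$

Lemma 1 and $(\Sigma_T^{-1})_{jj}\le(\Sigma^{-1})_{jj}$ imply $n\|\bar c\|^2\le(\Sigma^{-1})_{jj}+o(1)$. By (11), $\sqrt n\|\widehat c-\bar c\|\le CL^{-7}$. Also $\bar c^{\rm T}X_j=1$, so $\|\bar c\|\ge1/\|X_j\|$. This proves (a). Finally,

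$$\|\bar c\|_\infty\le C\max_b\sqrt{L|T^b|}/n=o(n^{-1/2}).$$

*Step 4: the noise.* We have exactly

$$\widehat\beta_j-\beta_j=\widehat c^{\,\rm T}\varepsilon+\xi^{\rm T}\widehat V,\qquad\widehat V=\frac1B\sum_bV^b=a\circ\widehat w .$$

Given $X$ and the splits, $M^b$ is independent of the errors drawn in resample $b$. By (11), on $\mathcal E_0$ the variable $\{c^b(M^b)-c^b(T^b)\}^{\rm T}\varepsilon$ has conditional second moment at most $CL\cdot L^{-14}/m$. Jensen's inequality over $b$ gives $(\widehat c-\bar c)^{\rm T}\varepsilon=o_p(n^{-1/2})$.

*Step 5: the omitted signals.* Condition on $\mathcal F$, work on $\mathcal E$, and fix $b$. For $k\le p$ put $\zeta_k(\omega)=\xi_kh_k(\omega)/\nu$, an even function. Since

$$|\widehat\theta_k+\nu g_k|=|a_k+\nu(\zeta_k+\xi_kg_k)|,$$

the vector $V^b$ is a fixed function of $\zeta(\omega)+\xi\circ g^b$. By (10) and (12), this function is bounded by $C\mu$ everywhere. The vector $\xi\circ g^b$ is standard normal and independent of $\omega$. Moreover,

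$$\nu\{\zeta_k(\omega^i)-\zeta_k(\omega)\}=\xi_k\{h_k(\omega^i)-h_k(\omega)\}-2\cdot1\{i=k\}\,\xi_kh_k(\omega^k).$$

By Lemma 3, Lemma 4 applies with $\epsilon=(3\kappa+2L)\lambda/\nu\le3L^{-3}$ and negligible $\pi$. Take $R=\lceil\log_2(Dn)\rceil=O(L)$.

Let $V_0^b$ be the mean of $V^b$ over $g^b$, and let $V_*^b=E(V^b\mid\mathcal F)$. Uniformly in $b$, Lemma 4 gives

$$E\big[\|V_0^b-V_*^b\|^2+\{\xi^{\rm T}(V_0^b-V_*^b)\}^2\mid\mathcal F\big]\le C\mu^2L^{-5}=\frac C{nL}. \tag{13}$$

It remains to bound the Monte Carlo error. Given the data, $\xi$ and the splits, the vectors $V^b-V_0^b$ are independent, centered and bounded by $C\mu$. Also

$$\xi^{\rm T}V^b=w^b(T^b)^{\rm T}\beta+\gamma^{\rm T}\widehat\Sigma^b\beta,$$

and the first term does not involve $g^b$. By (11), the variance of $\xi^{\rm T}V^b$ over $g^b$ is at most $CL^{-14}\|\beta\|_{\widehat\Sigma^b}^2$. Its mean over $\xi$ is at most $CL^{-14}$.

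Averaging divides these variances by $B\ge n$. With (13) and Jensen's inequality, the $\mathcal F$-measurable vector $V_*=B^{-1}\sum_bV_*^b$ satisfies

$$\|\widehat V-V_*\|+|\xi^{\rm T}(\widehat V-V_*)|=o_p(n^{-1/2}). \tag{14}$$

*Step 6: the limit.* We have shown that

$$\widehat\beta_j-\beta_j=\bar c^{\rm T}\varepsilon+\xi^{\rm T}V_*+o_p(n^{-1/2}).$$

Given $\mathcal F$, the leading term is a sum of independent signs with coefficients $\bar c_i|\varepsilon_i|$ and $V_{*k}$. Step 3 and the bounded third moment imply

$$\max_i|\bar c_i\varepsilon_i|=o_p(n^{-1/2}),\qquad\sum_i\bar c_i^2\varepsilon_i^2=\sigma^2\|\bar c\|^2+o_p(1/n).$$

By (12), $\|V_*\|_\infty=o(n^{-1/2})$. The conditional variance is at least of order $1/n$, so the Berry–Esseen theorem gives conditional asymptotic normality. By Step 3 and (14), the conditional standard deviation differs from $\sigma_j/\sqrt n$ by $o_p(n^{-1/2})$. This proves the limit.

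*Step 7: parts (b) and (c).* The first bound in (b) follows from (12). For the second, note that $\|\widehat V\|\le\|X\,{\rm diag}(a^{\rm w})\|\,\|\widehat c\|$. For a unit vector $v\in\mathbb R^n$, the vector $X^{\rm T}v$ is centered and sub-Gaussian. The inequality of Hsu et al. (2012) then gives

$$P\{\|a^{\rm w}\circ X^{\rm T}v\|^2>C(\|a^{\rm w}\|^2+t\|a^{\rm w}\|_\infty^2)\}\le e^{-t}.$$

A net of the sphere, with $t=Cn$, proves (b).

If $\beta$ is $s$-sparse with $s=O(n^{c_1})$, then $|M^b\setminus T^b|\le s+C\sqrt n$. By (11), $\|V^b\|\le C\tau\mu(s+\sqrt n)^{1/2}=o(n^{-1/2})$. This proves (c) and completes Theorem 1.

*Theorem 4.* We may replace every $\mathcal S(D_2^b)$ by $K$. Minimizing (2) over $t_K$ first removes $\beta_K$ and replaces $G$ by its Schur complement. That matrix is $d$-regular, because $G$ is $2d$-regular and $|K|\le d$. We still have $|T^b|\le Cn/L^4$, and both $w^b(T^b)$ and $w^b(M^b)$ vanish on $K$. Lemma 3 and Steps 1–7 therefore apply, with the coefficient signs indexed by $K^c$. ∎

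### E. *Proof of Theorem 2*

*Step 1: the value of the program.* Condition on $X$ and the splits, on $\mathcal E_0$. Then $\|\bar w\|_\infty\le\mu$ and $\|\bar c\|^2\le C/n$. Hence

$$H=\Sigma^{-1}\{{\rm diag}(\bar w\circ\bar w)-\|\bar c\|^2\Sigma\}\Sigma^{-1}$$

satisfies $\|H\|\le C\mu^2$. In this step, $x_i$ denotes a row of $X^\circ$. Consider the candidate $A=\|\bar c\|^2\mathbf I/n_0+A'$, where $A'$ has zero diagonal and

$$A'_{ii'}=\frac{x_i^{\rm T}Hx_{i'}}{n_0(n_0-1)}\qquad(i\ne i').$$

This is a known-covariance moment estimator in the spirit of Dicker (2014). It satisfies $E(X^{\circ\rm T}AX^\circ)={\rm diag}(\bar w\circ\bar w)$.

Write $\mathcal M(U)=(E|U|^L)^{1/L}$ and $r_{k,J}=|J|^{-1}\sum_{i\in J}x_ix_{ik}$. For $|J|\ge n_0/3$ and fixed $v$, Bernstein's inequality and then Minkowski's inequality give

$$\mathcal M\{v^{\rm T}(r_{k,J}-\Sigma e_k)\}\le CL\|v\|/\sqrt{n_0},\qquad\mathcal M(\|r_{k,J}\|)\le CL(1+\sqrt{p/n_0}). \tag{15}$$

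Put $\delta_n=\mu^2L^2(n_0^{-1/2}+\sqrt p/n_0)$. The entry $X_k^{\circ\rm T}A'X_l^\circ$ is the average of $r_{k,J}^{\rm T}Hr_{l,J^c}$ over all $J$ of size $\lfloor n_0/2\rfloor$. Each such term, minus its mean, equals

$$(r_{k,J}-\Sigma e_k)^{\rm T}Hr_{l,J^c}+e_k^{\rm T}\Sigma H(r_{l,J^c}-\Sigma e_l).$$

By independence of the two halves and (15), its $\mathcal M$-norm is at most $C\delta_n$.

Next, $(A'X_k^\circ)_i=n_0^{-1}x_i^{\rm T}Hr_{k,\{i\}^c}$. Independence, sub-Gaussianity and (15) give $\mathcal M(\|A'X_k^\circ\|)\le C\delta_n$. Also $E\|A'\|_F^2\le C\mu^4p/n_0^2$.

Taking maxima over $k$ and $l$ costs a factor $p^{2/L}\le C$. The diagonal part of $A$ adds $O_p(\|\bar c\|^2L/\sqrt{n_0})$ to these bounds. Therefore

$$\delta(\widehat A)\le\delta(A)=O_p(\delta_n),\qquad n\delta_n\le CL^7(n^{-1/2}+\sqrt p/n)\to0.$$

*Step 2: the quadratic form.* The matrix $\widehat A$ depends only on the covariates and splits. Condition on them, and write $\delta=\delta(\widehat A)$ and $Q=X^{\circ\rm T}\widehat AX^\circ-{\rm diag}(\bar w\circ\bar w)$. Then

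$$Y^{\circ\rm T}\widehat AY^\circ=\|a\circ\bar w\|^2+\|\bar c\|^2\frac{\|\varepsilon^\circ\|^2}{n_0}+\beta^{\rm T}Q\beta+2\varepsilon^{\circ\rm T}\widehat AX^\circ\beta+\sum_{i\ne i'}\widehat A_{ii'}\varepsilon^\circ_i\varepsilon^\circ_{i'}.$$

By independence of the signs and errors, the last three terms have second moments at most $3\delta^2\|a\|^4$, $4\sigma^2\delta^2\|a\|^2$ and $2\sigma^4\delta^2$. Thus

$$Y^{\circ\rm T}\widehat AY^\circ=\|a\circ\bar w\|^2+\sigma^2\|\bar c\|^2+o_p(1/n). \tag{16}$$

*Step 3: the correction.* Let $h=(\widehat\theta^1_k-\beta_k)_{k\le p}$. The optimality conditions for (2) give $\|\widehat\theta^1\|_G\le\|\theta\|_G=O_p(1)$. By Lemma 3, $\|h\|=O_p(1)$ and $\|h\|_\infty=O_p(L^4/\sqrt n)$. Then (5) and (11) give

$$\|(\widehat w-\bar w)\circ h\|=O_p(L^{-3}n^{-1/2}).$$

Together with (12) and $\|\bar w\|_\infty\le\mu$, this shows that $\|(\widehat w+\bar w)\circ(2\beta+h)\|=O_p(\mu)$. By Cauchy–Schwarz,

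$$\sum_k(\widehat w_k^2-\bar w_k^2)\{(\widehat\theta_k^1)^2-\beta_k^2\}=O_p(L^{-3}n^{-1/2}\mu)=o_p(1/n).$$

Combine this with (16) and $\|\widehat c-\bar c\|=o_p(n^{-1/2})$ to obtain $n\,\widehat{\rm se}_j^{\,2}=\sigma_j^2+o_p(1)$. Theorem 1, including the lower bound in part (a), gives the studentized limit. ∎

### F. *Proof of Theorem 3*

We adapt the hidden-support mixture of Cai and Guo (2017). Put

$$\ell=\log(p/n^2),\qquad t^2=\frac{\ell}{16n},\qquad s=\lfloor n/\ell\rfloor.$$

Then $s\to\infty$, $s\le n$ and $st^2\le1/16$.

For $K\subset\{2,\dots,p\}$ of size $s$ and $\xi\in\{\pm1\}^s$, let $P_{K,\xi}$ be the law of the data when

$$\Sigma=\mathbf I+t(e_1\mathbf 1_K^{\rm T}+\mathbf 1_Ke_1^{\rm T}),\qquad\beta_K=t\xi,\qquad\beta_{K^c}=0,\qquad\sigma=1.$$

Here $\beta_1=0$. The first covariate and the response have covariance matrix

$$\Xi=\begin{pmatrix}1&b\\b&1+st^2\end{pmatrix},\qquad b=t^2\sum_k\xi_k.$$

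Let $Q_b$ be the law with $\Sigma=\mathbf I$, $\beta=be_1$ and $\sigma^2=1+st^2-b^2$. Under $Q_b$, this pair has the same covariance $\Xi$ and is independent of the other covariates. All these laws are sign patterns of models in $\mathcal C$.

Fix $\xi$, and let $C_K=\Xi^{-1/2}(t\mathbf 1_K,\beta)^{\rm T}$. A Gaussian integral gives

$$E_{Q_b}\Big(\frac{dP_{K,\xi}}{dQ_b}\frac{dP_{K',\xi}}{dQ_b}\Big)=\det(\mathbf I_2-C_KC_{K'}^{\rm T})^{-n}\le\exp(8nt^2|K\cap K'|),$$

where we used $\|C_KC_{K'}^{\rm T}\|\le3t^2|K\cap K'|\le3/16$.

For independent uniform $K$ and $K'$, the overlap is hypergeometric. Its exponential moments are at most the corresponding binomial ones (Hoeffding, 1963). The average of the last display is therefore at most $\exp\{s^2e^{\ell/2}/(p-1)\}$, which tends to one. Hence the mixture of the $P_{K,\xi}$ over $K$ is within $o(1)$ of $Q_b$ in total variation, uniformly in $\xi$.

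Now draw $\xi$ uniformly and then draw the data from $Q_b$. Validity in the models indexed by $K$ shows that the interval contains $0$ with probability at least $1-\alpha-o(1)$. The law of $b$ is symmetric, so validity in the models with $a=|b|e_1$ shows that it also contains $b$ with probability at least $1-\alpha-o(1)$. Its length is thus at least $|b|$ with probability at least $1-2\alpha-o(1)$.

We have $t^2\sqrt s\sim\sqrt{\ell/n}/16$. By the central limit theorem, for small enough $c_\alpha$ and large $n$,

$$P\big(|b|<c_\alpha\sqrt{\ell/n}\big)\le(1-2\alpha)/4.$$

So the length is at least $c_\alpha\sqrt{\ell/n}$ with probability at least $(1-2\alpha)/2$. The same bound holds conditionally on some value of $|b|$, and that value gives the required model. ∎
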